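# Sharp bounds on the rank and the number of trials in the model updating of palindromic systems with no spill-over

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider no spill-over updating of $H$-palindromic, $H$-anti-palindromic and real $T$-palindromic quadratic systems, where $p$ eigenvalues are replaced and the new eigenvectors are free. The parametric solution of Zhao, Wang and Ma inverts a matrix that can be singular. Suppose that the replaced and the new eigenvalues lie off the unit circle, and let $g$ be their largest geometric multiplicity. From $p\times p$ spectral data alone we construct $2g+1$ parameter matrices such that, for every system with these data, one of them gives an update of rank at most $2g$.

Both numbers are optimal if $g$ is attained at a new eigenvalue that differs from the replaced ones (for real systems with $g>1$, at a real one). Indeed, for each order $n\ge5p$ some system has no update of smaller rank, by any method, and any $2g$ parameter matrices fail together on some system. For simple eigenvalues off the circle, the exact answers are thus rank two and three trials, for every $p$. In the complex classes, a single new eigenvalue on the unit circle can make the problem unsolvable although the published sufficient condition holds.

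## 1. Introduction

We study $n\times n$ quadratic systems
$$P(\lambda)=\lambda^2A+\lambda Q+A^\star,\qquad Q^\star=Q,\qquad \det A\neq0,\tag{1.1}$$
over $\mathbb K$, where either $\mathbb K=\mathbb C$ and $\star=H$, or $\mathbb K=\mathbb R$ and $\star=T$. Multiplication by $\mathrm i$ brings an $H$-anti-palindromic system to the form (1.1), so the complex results cover that class too. Real $T$-anti-palindromic systems are not treated. A pair $(X,J)\in\mathbb K^{n\times2n}\times\mathbb K^{2n\times2n}$ is a *standard pair* of $P$ if $\left[\begin{smallmatrix}X\\XJ\end{smallmatrix}\right]$ is nonsingular and $AXJ^2+QXJ+A^\star X=0$.

Updating with no spill-over changes a few eigenvalues and keeps all other eigenpairs, which are usually unknown. We use the formulation addressed by Theorem 4.2 and both algorithms of [1], in which the new eigenvectors are part of the output.

**Problem (PMUP).** Let $([Y_1,Y_2],\operatorname{diag}(\Lambda_1,\Lambda_2))$ be a standard pair of $P$, with $\Lambda_1$ of order $p$ and $\sigma(\Lambda_1)\cap\sigma(\Lambda_2^{-\star})=\emptyset$. Let $\tilde\Lambda_1\in\mathbb K^{p\times p}$ be nonsingular and similar to $\tilde\Lambda_1^{-\star}$. Find a system $\tilde P$ of the form (1.1) that has a standard pair $([\tilde Y_1,Y_2],\operatorname{diag}(\tilde\Lambda_1,\Lambda_2))$.

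For symmetric systems this problem was studied in [2–4], and the sequential method of [2] is known to be liable to breakdown (see [5]). Palindromic systems were treated by Cai and Qian [5] and in [6]. Zhao, Wang and Ma [1] give a formula with a parameter $\Phi$ that is subject to one congruence condition. Their theorem allows every such $\Phi$, and their algorithms draw it from a compact subfamily. However, the formula inverts a matrix whose nonsingularity is not established, and the resulting change can have rank $p$. To our knowledge, these works contain neither a choice of parameters that is guaranteed for every system nor a matching lower bound.

More is known for constant matrices. The least rank of a difference of two matrices from given similarity classes was found by Silva [7] and Zaballa [8]. Structured no spill-over perturbations of rank $p$ appear in [9], and generic low-rank symplectic perturbations in [10]. Beukers and Heckman [11] give isometries of a Hermitian form that have prescribed disjoint spectra and differ by rank one. Our lower bounds come from an additional constraint: the updated quadratic system has to exist.

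The main contributions are as follows, with $g$ as in the abstract.

(1) If the replaced and the new eigenvalues lie off the unit circle, then $2g+1$ fixed parameter matrices and rank $2g$ suffice for every system, with a uniform norm bound (Theorem 3.3).

(2) Neither number can be reduced under the multiplicity condition stated in the abstract (Corollary 4.5). The rank bound applies to all solutions of the PMUP.

(3) For $\mathbb K=\mathbb C$ and disjoint replaced and new spectra, the condition of [1] guarantees solvability for all systems with the given data exactly when no new eigenvalue is unimodular (Corollary 4.6).

Throughout, "Hermitian" means real symmetric when $\mathbb K=\mathbb R$, and $\|\cdot\|$ is the spectral norm. A matrix is *stable* if its eigenvalues lie in the open unit disc. The *rank of an update* is $\max_\lambda\operatorname{rank}(\tilde P(\lambda)-P(\lambda))$, which is at least $\operatorname{rank}(\tilde A-A)$.

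## 2. The breakdown criterion

**Lemma 2.1** ([1, Theorem 2.2 and its proof]; see also [5]). *If $(X,J)$ is a standard pair of $P$, then*
$$\Gamma=(J^{-\star}X^\star AX-X^\star A^\star XJ^{-1})^{-1}\tag{2.1}$$
*exists and satisfies*
$$\Gamma^\star=-\Gamma,\qquad J\Gamma J^\star=\Gamma,\qquad X\Gamma X^\star=0,\tag{2.2}$$
$$A=(XJ\Gamma X^\star)^{-1},\qquad Q=-AXJ^2\Gamma X^\star A.\tag{2.3}$$
*Conversely, if $\left[\begin{smallmatrix}X\\XJ\end{smallmatrix}\right]$ and $\Gamma$ are nonsingular and (2.2) holds, then (2.3) defines a system (1.1) with standard pair $(X,J)$.*

Since $P(\lambda)X(\lambda I-J)^{-1}=\lambda AX+AXJ+QX$, it follows that
$$P(\lambda)^{-1}=X(\lambda I-J)^{-1}\Gamma X^\star.\tag{2.4}$$

In the PMUP, (2.2) and the spectral separation give $\Gamma=\operatorname{diag}(\Gamma_1,\Gamma_2)$. We write $\Lambda=\Lambda_1$ and $\Omega=\Gamma_1^{-1}$, and call $(\Lambda,\Gamma_1)$ the *data* of the system. By (2.1),
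$$\Lambda^{-\star}Y_1^\star AY_1=S+\tfrac12\Omega\quad\text{with }S^\star=S.\tag{2.5}$$
We call $S$ the *coupling matrix* of the system.

A matrix $L\in\mathbb K^{p\times p}$ is an *isometry* if $L^\star\Omega L=\Omega$. Thus $\Lambda$ is an isometry. An isometry is *admissible* if it is similar to $\tilde\Lambda_1$.

The condition of [1, Theorem 4.2] is $\Phi\tilde\Gamma_1\Phi^\star=\Gamma_1$, where $\tilde\Lambda_1\tilde\Gamma_1\tilde\Lambda_1^\star=\tilde\Gamma_1$. It says exactly that $L=\Phi\tilde\Lambda_1\Phi^{-1}$ is admissible. The formula of [1] then reads
$$\tilde A=\big(A^{-1}+Y_1(L-\Lambda)\Gamma_1Y_1^\star\big)^{-1},\qquad
\tilde Q=\tilde A\big(A^{-1}QA^{-1}+Y_1(\Lambda^2-L^2)\Gamma_1Y_1^\star\big)\tilde A.\tag{2.6}$$
We say that $L$ *breaks down* if the matrix to be inverted in (2.6) is singular. Otherwise we denote the resulting system by $P_L$.

For an isometry $L$, put $D=L-\Lambda$ and $W_L=\operatorname{range}D$. The matrix
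$$D^\star\Omega(L+\Lambda)=L^\star\Omega\Lambda-\Lambda^\star\Omega L$$
is Hermitian, and therefore it annihilates $\ker D$. Hence
$$h_L(u,Dx)=-\tfrac12u^\star\Omega(L+\Lambda)x,\qquad u\in W_L,\tag{2.7}$$
is a well-defined Hermitian form on $W_L$. Up to normalization, it is the Hermitian part of Wall's form [12]. Let the columns of $V$ be an orthonormal basis of $W_L$, and let $E$ be the matrix of $h_L$ in this basis. Then
$$EV^\star D=-\tfrac12V^\star\Omega(L+\Lambda).\tag{2.8}$$

**Theorem 2.2.** *An admissible $L$ breaks down if and only if $V^\star SV-E$ is singular, that is, the form $S|_{W_L}-h_L$ is degenerate. Otherwise $P_L$ solves the PMUP, and*
$$P_L(\lambda)-P(\lambda)=(\lambda U_1+U_0)\,Z\,(\lambda U_0^\star+U_1^\star),\tag{2.9}$$
*where $U_1=AY_1$, $U_0=-A^\star Y_1\Lambda^{-1}$ and $Z=V(V^\star SV-E)^{-1}V^\star$.*

*Proof.* By (2.5) and $\Omega\Lambda\Gamma_1=\Lambda^{-\star}$,
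$$M:=\Omega\Lambda\,(I+\Gamma_1Y_1^\star AY_1D)=SD+\tfrac12\Omega(L+\Lambda).$$
By Sylvester's determinant identity, $L$ breaks down exactly when $M$ is singular. From (2.8),
$$V^\star M=(V^\star SV-E)V^\star D.\tag{2.10}$$
On $\ker D$ the matrix $M$ agrees with $\Omega\Lambda$, so it maps $\ker D$ bijectively onto $\ker V^\star$. By (2.10), the induced map on the quotient spaces has the matrix $V^\star SV-E$. This proves the criterion.

Let $M$ be nonsingular, and put $X=[Y_1,Y_2]$ and $\tilde J=\operatorname{diag}(L,\Lambda_2)$. Then (2.2) holds for $(X,\tilde J,\Gamma)$, and
$$\begin{bmatrix}X\\X\tilde J\end{bmatrix}[\Gamma X^\star,\ \tilde J\Gamma X^\star]=\begin{bmatrix}0&\tilde A^{-1}\\\tilde A^{-1}&*\end{bmatrix}$$
is nonsingular. By Lemma 2.1, $(X,\tilde J)$ is a standard pair of $P_L$. So $P_L$ solves the PMUP with $\tilde Y_1=Y_1\Phi$.

Equation (2.10) gives $Z=DM^{-1}$, and Woodbury's formula gives $\tilde A-A=U_1ZU_0^\star$. Thus the two sides of (2.9) have the same leading and constant coefficients.

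Substituting a pair $(Y,\Theta)$ into the right side of (2.9) gives $U_1ZN\Theta+U_0ZN$, where $N=U_0^\star Y\Theta+U_1^\star Y$. For $(Y_2,\Lambda_2)$ we have $N=0$, because $\Gamma^{-1}$ is block diagonal. For $(Y_1,L)$ we have $N=-M$, while
$$AY_1L^2+QY_1L+A^\star Y_1=U_1DL+U_0D.$$
Hence $P$ plus the right side of (2.9) annihilates $(X,\tilde J)$, as $P_L$ does. Since $X\tilde J$ has full row rank, the middle coefficients agree as well. ∎

## 3. Solutions for every system

Suppose that an isometry $L$ has no unimodular eigenvalue. Its stable and unstable invariant subspaces are complementary. Both are $\Omega$-isotropic, since $x^\star\Omega y=(L^kx)^\star\Omega L^ky$ for all integers $k$. So $p=2q$, and in dual bases
$$\Omega=\begin{bmatrix}0&-I_q\\I_q&0\end{bmatrix},\qquad L=\operatorname{diag}(F,F^{-\star}),\quad F\text{ stable}.\tag{3.1}$$
The pair $(W_L,h_L)$ transforms naturally under changes of basis.

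The first lemma is a known special case of the results in [7, 8].

**Lemma 3.1.** *If all geometric multiplicities of $F_0,F_1\in\mathbb K^{q\times q}$ are at most $g\le q$, then some $F$ similar to $F_1$ satisfies $\operatorname{rank}(F-F_0)\le g$.*

*Proof.* Rosenbrock's theorem [13] concerns a controllable pair with controllability indices $k_1\ge\dots\ge k_g$. It states that state feedback can assign the invariant factors $\psi_g\mid\dots\mid\psi_1$, all others being $1$, whenever $(\deg\psi_i)$ majorizes $(k_i)$. Choose a pair whose indices have sum $q$ and differ by at most one. Every partition of $q$ into at most $g$ parts majorizes these indices. So two closed-loop matrices of this pair are similar to $F_0$ and $F_1$, and they differ by rank at most $g$. ∎

**Lemma 3.2.** *Let $\Omega$ be as in (3.1) and $\Lambda=\operatorname{diag}(F_0,F_0^{-\star})$. Suppose that $F_0$ and $F$ are stable and nonsingular, with $\operatorname{rank}(F-F_0)=r\geq1$. Then there are isometries $L_t$, $t>0$, similar to $\operatorname{diag}(F,F^{-\star})$, with the following properties. The space $W=W_{L_t}$ is independent of $t$ and has dimension $2r$, and $h_{L_t}-h_{L_s}$ is positive definite for $t>s$.*

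*Proof.* We make $F$ the closed-loop matrix of a linear-quadratic problem, in the spirit of inverse optimal control [14]. Write $F-F_0=BK$, where $B$ has $r$ columns. Consider the equation
$$\Pi=F^\star\Pi F+F^\star\Pi BB^\star\Pi F+\gamma C^\star C,\qquad C=K+B^\star\Pi F,\tag{3.2}$$
for a Hermitian $\Pi$. It holds at $(\Pi,\gamma)=(0,0)$, where its linearization $\Pi\mapsto\Pi-F^\star\Pi F$ is invertible. By the implicit function theorem, for small $\gamma>0$ it has a solution for which $C$ has rank $r$ and
$$G:=F_0+BC=(I+BB^\star\Pi)F$$
is nonsingular. Fix any solution with these properties, and define the product of isometries
$$L_t=\begin{bmatrix}I&-tBB^\star\\0&I\end{bmatrix}\begin{bmatrix}G&0\\0&G^{-\star}\end{bmatrix}\begin{bmatrix}I&0\\-\gamma t^{-1}C^\star C&I\end{bmatrix}.\tag{3.3}$$
Then $L_t(x,y)=(x',y')$ is equivalent to
$$x'=Gx-tBB^\star y',\qquad y=\gamma t^{-1}C^\star Cx+G^\star y'.\tag{3.4}$$
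By (3.2), $L_t(x,\Pi x/t)=(Fx,\Pi Fx/t)$. So the stable part of $L_t$ is $F$, and $L_t$ is similar to $\operatorname{diag}(F,F^{-\star})$ by (3.1).

In (3.4) the vectors $x,y'$ are free. Hence $\xi=Cx$ and $\eta=B^\star y'$ range independently over $\mathbb K^r$. For $z=(x,y)$,
$$v:=(L_t-\Lambda)z=(v_1,v_2)=(Ba,\ -F_0^{-\star}C^\star b),\qquad a=\xi-t\eta,\quad b=\gamma t^{-1}\xi+\eta.$$
This substitution has the inverse
$$\xi=\frac{a+tb}{1+\gamma},\qquad\eta=\frac{b-\gamma t^{-1}a}{1+\gamma}.$$
Thus $W=\operatorname{range}B\oplus\operatorname{range}(F_0^{-\star}C^\star)$, and $(a,b)$ are coordinates on $W$ that do not depend on $t$.

By (2.7), $h_{L_t}(v,v)=-\operatorname{Re}(v^\star\Omega\Lambda z)$. Since $\Lambda z=(F_0x,\ y'-v_2)$, we obtain
$$h_{L_t}(v,v)=\operatorname{Re}(a^\star\eta+b^\star\xi-v_1^\star v_2)
=\frac{t\|b\|^2-\gamma t^{-1}\|a\|^2+2\operatorname{Re}a^\star b}{1+\gamma}-\operatorname{Re}v_1^\star v_2 .$$
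For $v\neq0$ this is strictly increasing in $t$. ∎

**Theorem 3.3.** *Suppose that neither $\Lambda$ nor $\tilde\Lambda_1$ has a unimodular eigenvalue, and let $g$ be the largest geometric multiplicity occurring in either matrix. There are admissible matrices $L_t$, $t>0$, and a constant $c$, depending only on $\Lambda,\Gamma_1,\tilde\Lambda_1$, such that for every system with the data $(\Lambda,\Gamma_1)$:*

*(1) at most $2g$ values of $t$ break down, and every other value gives an update of rank at most $2g$;*

*(2) some $t\in\{1,\dots,2g+1\}$ gives a solution with $\|\tilde A-A\|+\|\tilde Q-Q\|\le c\,\|A\|^2\|Y_1\|^2$.*

*Proof.* Bring $(\Omega,\Lambda)$ to the form (3.1), with stable block $F_0$. By Lemma 3.1, choose $F$ similar to the stable part of $\tilde\Lambda_1$, with $r=\operatorname{rank}(F-F_0)\le g$. If $r=0$, take $L_t=\Lambda$. Otherwise take the family of Lemma 3.2 and return to the original basis.

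Fix an orthonormal basis $V$ of $W$, and let $E_t$ be the matrix of $h_{L_t}$. Each of the $2r$ ordered eigenvalues of $V^\star SV-E_t$ is strictly decreasing in $t$, so it vanishes at most once. Theorem 2.2 gives (1).

Choose $\delta>0$ with $E_{t+1}-E_t\succeq2\delta I$ for $t=1,\dots,2g$. Each ordered eigenvalue lies in $(-\delta,\delta)$ for at most one $t\in\{1,\dots,2g+1\}$. So one of these values gives $\|Z\|\le1/\delta$, and (2) follows from (2.9). ∎

**Algorithm 1** (updating without breakdown, under the assumptions of Theorem 3.3).

1. Compute $\Omega$ and $S$ from (2.5).
2. Construct $F$ by Lemma 3.1, solve (3.2), and form $L_1,\dots,L_{2g+1}$ by (3.3).
3. Compute $V$, and obtain $E_1,\dots,E_{2g+1}$ from (2.8).
4. Choose the $t$ that maximizes the least singular value of $V^\star SV-E_t$.
5. Update $P$ by (2.9).

Unimodular eigenvalues may also be removed, at the price of a longer list.

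**Theorem 3.4.** *Suppose that $\tilde\Lambda_1$ has no unimodular eigenvalue and that an admissible matrix exists. Then there are $p+1$ admissible matrices such that, for every system with the data $(\Lambda,\Gamma_1)$, at least one does not break down.*

*Proof.* Bring one admissible matrix to the form (3.1). Apply Lemma 3.2 with $F_0=F/2$, using $\hat\Lambda=\operatorname{diag}(F_0,F_0^{-\star})$ in place of $\Lambda$. This gives admissible matrices $L_t$ with $L_t-\hat\Lambda$ nonsingular, and strictly increasing forms $\hat h_t$ on $\mathbb K^p$.

For a pair $(x,x')$ put $v=x'-\Lambda x$ and $w=-\frac12\Omega(x'+\Lambda x)$. Define $\hat v,\hat w$ in the same way from $\hat\Lambda$. For any two pairs,
$$v_1^\star w_2-w_1^\star v_2=x_1^\star\Omega x_2-x_1'^{\,\star}\Omega x_2'=\hat v_1^\star\hat w_2-\hat w_1^\star\hat v_2.$$
This expression vanishes on the space $\mathcal L$ of pairs with $w=Sv$. Therefore $s(\hat v_1,\hat v_2)=\hat v_1^\star\hat w_2$ is a well-defined Hermitian form on $\mathcal D=\{\hat v:(x,x')\in\mathcal L\}$.

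If $L_t$ breaks down, then its matrix $M$ has a null vector $x\ne0$, and $(x,L_tx)\in\mathcal L$. The corresponding $\hat v$ is nonzero and lies in the radical of $s-\hat h_t|_{\mathcal D}$. By monotonicity, this happens for at most $\dim\mathcal D\le p$ values of $t$. ∎

## 4. Lower bounds

Fix the data $(\Lambda,\Gamma_1)$ and the matrix $\tilde\Lambda_1$, and put $\Sigma=\sigma(\Lambda)\cup\sigma(\tilde\Lambda_1)$. We first realize every coupling matrix by a system for which (2.6) gives all solutions up to scaling. For symmetric systems, the necessity of $\tilde Y_1=Y_1\Phi$ is discussed in [3].

**Lemma 4.1.** *For every Hermitian $S\in\mathbb K^{p\times p}$ and every $n\ge5p$, there is a system of order $n$ with data $(\Lambda,\Gamma_1)$, with $Y_1=\left[\begin{smallmatrix}I_p\\0\end{smallmatrix}\right]$ and with coupling matrix $S$, such that:*

*(1) the retained eigenvalues are simple and lie outside $\Sigma$;*

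*(2) every solution of the PMUP is $cP_L$, where $c\in\mathbb R\setminus\{0\}$ and $L$ is admissible and does not break down.*

*Proof.* **Step 1: a system of order $2p$.** Put
$$N_S(\lambda)=\lambda\Lambda^\star(S+\tfrac12\Omega)-(S-\tfrac12\Omega).$$
The isometry group is a pseudo-unitary or real symplectic group, so it is a connected analytic manifold. It contains $-\Lambda$, and it contains elements with distinct unimodular eigenvalues outside $\Sigma$. Hence a generic isometry $L'$ has distinct eigenvalues outside $\Sigma$ and has $L'-\Lambda$ nonsingular.

By (2.8), $S'=-\frac12\Omega(L'+\Lambda)(L'-\Lambda)^{-1}$ is Hermitian, and
$$N_{S'}(\lambda)=-\Omega(\lambda I-L')(L'-\Lambda)^{-1}.$$
Perturb $S'$ slightly so that $H=(S'-S)^{-1}$ exists, while $\det N_{S'}$ still has $p$ distinct roots outside $\Sigma$.

Let $\Delta=\operatorname{diag}(\delta_k)$ with distinct $\delta_k\in(0,1)$. We require that the numbers $\delta_k^{\pm1}$ avoid $\Sigma$ and these roots, and that $N_S(\delta_k)e_k\ne0$. The last requirement can be met because $\Omega e_k\neq0$ implies $N_S(\lambda)e_k\not\equiv0$. Define
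$$P_0(\lambda)=\begin{bmatrix}I&0\\0&\lambda I-\Delta\end{bmatrix}
\begin{bmatrix}N_S(\lambda)(\lambda I-\Lambda)&I-\lambda\Lambda^\star\\\lambda I-\Lambda&H\end{bmatrix}
\begin{bmatrix}I&0\\0&I-\lambda\Delta\end{bmatrix}.$$
Multiplying out shows that $P_0$ is quadratic and palindromic. Taking a Schur complement gives
$$\det P_0=\det H\,\det(\lambda I-\Delta)\det(I-\lambda\Delta)\det N_{S'}(\lambda)\det(\lambda I-\Lambda).$$
This polynomial has degree $4p$, so the leading coefficient of $P_0$ is nonsingular.

The first block column of $P_0$ is right divisible by $\lambda I-\Lambda$, and the upper left block of its leading coefficient is $\Lambda^\star(S+\frac12\Omega)$. So $P_0$ has the required $Y_1$, data and coupling matrix. Its $3p$ retained eigenvalues are simple and lie outside $\Sigma$.

No retained eigenvector has the form $(w,0)$. Otherwise $y=(\lambda I-\Lambda)w\ne0$ would satisfy $(\lambda I-\Delta)y=0=N_S(\lambda)y$, contrary to the choice of $\Delta$. We can therefore choose a real $u=(0,u')$ that is orthogonal to no retained eigenvector. By (2.4), $u^TP_0^{-1}u$ has a nonzero residue at every retained eigenvalue.

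**Step 2: bordering.** Let $k=n-2p\ge3p$. For $j=1,\dots,k$, take $\beta_j\in\{1,\lambda\}$ and $\pi_j=\lambda^2-\theta_j\lambda+1$ with distinct $\theta_j>2$. Choose them so that the roots of $\pi_j$ avoid $\Sigma$ and the spectrum of $P_0$, and so that the functions $\beta_j/\pi_j$ span all functions on the $3p$ retained eigenvalues of $P_0$.

This choice can be made one index at a time. After excluding any finite set of values $\theta$, the span of the available fractions still contains $1/(\lambda-\nu)$ for infinitely many $\nu$. These functions span all functions on a finite set.

Start from $\operatorname{diag}(P_0,\pi_1,\dots,\pi_k)$, with blocks numbered $0,\dots,k$. Put $\tau\beta_ju$ in block $(0,j)$ for $1\le j\le k$, and $\tau\lambda^2$ in block $(j,j+1)$ for $1\le j<k$. Complete the lower triangle palindromically. For small real $\tau\ne0$, the resulting system $P$ has the required $Y_1$, data and coupling matrix, and it satisfies (1).

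Let $R(\lambda)$ be the trailing block of order $n-p$ of $P(\lambda)^{-1}$. We claim that, for small $\tau\neq0$,
$$\sum_{\nu\in\sigma(\Lambda_2)}f(\nu)\operatorname{Res}_\nu R=0\quad\Longrightarrow\quad f\text{ is constant on }\sigma(\Lambda_2).\tag{4.1}$$
Constants solve these linear equations, by (2.2) and (2.4). Select the equations coming from entry $(j,j)$, from entry $(j,j+1)$, and from $u^T$ times block $(0,j)$. Divide the last two kinds by $-\tau$, and write the residues as integrals over fixed small circles. As $\tau\to0$, the selected equations converge to $\sum_\nu f(\nu)\operatorname{Res}_\nu\rho=0$ for
$$\rho=\frac1{\pi_j},\qquad\rho=\frac{\lambda^2}{\pi_j\pi_{j+1}},\qquad\rho=\frac{\beta_j}{\pi_j}\,u^TP_0^{-1}u.$$
The first kind says that $f$ has a common value $c_j$ at the two roots of $\pi_j$. The second says that $(c_j-c_{j+1})/(\theta_j-\theta_{j+1})=0$. If $c_1=0$, the third then forces $f=0$. So the limiting equations have nullity at most one. This persists for small $\tau$, which proves (4.1).

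**Step 3: all solutions.** Let $\tilde P$ solve the PMUP. By (1), its matrix (2.1) has the form $\operatorname{diag}(\tilde\Gamma_1,\tilde\Gamma_2)$. Let $Y_{22}$ consist of the last $n-p$ rows of $Y_2$. From (2.2), $Y_2\Gamma_2Y_{22}^\star=0$. Formula (2.1) for $\tilde\Gamma_2^{-1}$ therefore gives
$$Y_{22}\Gamma_2\tilde\Gamma_2^{-1}\Gamma_2Y_{22}^\star=0.$$
The matrix $\Gamma_2\tilde\Gamma_2^{-1}$ commutes with $\Lambda_2$, so it equals $f(\Lambda_2)$ for a polynomial $f$. By (2.4) and (4.1), it is a nonzero scalar $c$. This scalar is real because $\Gamma_2$ and $\tilde\Gamma_2$ are skew-Hermitian.

After dividing $\tilde P$ by $c$, we have $\tilde\Gamma_2=\Gamma_2$. Then (2.2) gives $\tilde Y_1\tilde\Gamma_1\tilde Y_1^\star=Y_1\Gamma_1Y_1^\star$, and this matrix has rank $p$. Hence $\tilde Y_1=Y_1\Phi$ with $\Phi\tilde\Gamma_1\Phi^\star=\Gamma_1$. Formula (2.3) for $\tilde P$ is now (2.6) with $L=\Phi\tilde\Lambda_1\Phi^{-1}$. ∎

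### 4.1. The rank of an update

Let $\mu\in\sigma(\tilde\Lambda_1)\setminus\sigma(\Lambda)$ have geometric multiplicity $m$. Put
$$d=\begin{cases}2m,&\mathbb K=\mathbb C\text{ or }\mu\in\mathbb R,\\ \lceil4m/3\rceil,&\text{otherwise.}\end{cases}\tag{4.2}$$

**Theorem 4.2.** *For every $n\ge5p$ there is a system of order $n$ with the data $(\Lambda,\Gamma_1)$, and with simple retained eigenvalues outside $\Sigma$, for which every solution of the PMUP satisfies $\operatorname{rank}(\tilde A-A)\ge d$. If $\mathbb K=\mathbb C$ and $|\mu|=1$, the PMUP for this system has no solution.*

*Proof.* Put
$$R_\mu=-\tfrac12\Omega(\mu I+\Lambda)(\mu I-\Lambda)^{-1}.$$
Let $S_\mu$ be the Hermitian part of $R_\mu$ if $\mathbb K=\mathbb C$, and the symmetric part of $\operatorname{Re}R_\mu$ if $\mathbb K=\mathbb R$.

Let $L$ be admissible, and put $r=\dim W_L$. If $Lx=\mu x$, then $v=Dx=(\mu I-\Lambda)x$ satisfies $R_\mu v=-\frac12\Omega(L+\Lambda)x$. By (2.8), $(V^\star R_\mu V-E)V^\star v=0$. The map $x\mapsto V^\star v$ is injective on the eigenspace, so
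$$\operatorname{rank}(V^\star R_\mu V-E)\le r-m.\tag{4.3}$$
Passing to the Hermitian part, or to the real part, at most doubles the rank. So $V^\star S_\mu V-E$ has rank at most $2(r-m)$ in the first case of (4.2), and at most $4(r-m)$ in the second. For $r<d$ these bounds are smaller than $r$. Therefore
$$\text{for }S=S_\mu,\text{ every admissible }L\text{ with }\dim W_L<d\text{ breaks down.}\tag{4.4}$$

Apply Lemma 4.1 with $S=S_\mu$, and let $cP_L$ be a solution. By (2.6), the leading coefficient of $P_L$ differs from $A$ by rank exactly $\dim W_L$. If $c=1$, the bound follows from (4.4). If $c\ne1$, then $\operatorname{rank}(\tilde A-A)\ge n-p\ge d$.

Finally, let $\mathbb K=\mathbb C$ and $|\mu|=1$. The identity $\Lambda^\star\Omega=\Omega\Lambda^{-1}$ shows that $R_\mu$ is Hermitian, so $S_\mu=R_\mu$. By (4.3), every admissible $L$ breaks down. By Lemma 4.1, there is no solution. ∎

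### 4.2. The number of trials

**Lemma 4.3.** *Let $W_0,\dots,W_N$ be subspaces of a finite-dimensional space $\mathcal V$ over $\mathbb K$, carrying Hermitian forms $h_0,\dots,h_N$. Suppose that there are vectors $v_j\in W_j$, $1\le j\le N$, that are linearly independent modulo $W_0$. Then $h_0$ extends to a Hermitian form $s$ on $\mathcal V$ such that $s|_{W_j}-h_j$ is degenerate for every $j\ge1$.*

*Proof.* We use induction on $N$, the case $N=0$ being clear. Delete repetitions among the pairs $(W_j,h_j)$, $j\ge1$, and let $W_1$ have the largest dimension among them. For each $j\ge2$, either $W_1\not\subseteq W_j$, or $W_j=W_1$ and $h_j\ne h_1$. Independence is an open condition. So we may perturb $v=v_1$ inside $W_1$ until, for every $j\ge2$,
$$v\notin W_j\qquad\text{or}\qquad h_j(v,v)\ne h_1(v,v).$$
Extend $h_1$ to $\mathcal V$ and subtract this extension from all the forms, so that $h_1=0$. We seek $s$ as the pullback of a form on $\mathcal V/\mathbb Kv$. Then $v$ lies in the radical of $s$, which settles $j=1$.

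If $v\notin W_j$, which includes $j=0$, put $W_j'=W_j$. If $j\geq2$ and $v\in W_j$, then $h_j(v,v)\neq0$, and we let $W_j'$ be the $h_j$-orthogonal complement of $v$ in $W_j$. In the latter case $v$ is also orthogonal to $W_j'$ for $s-h_j$, so degeneracy on $W_j'$ implies degeneracy on $W_j$.

In both cases $W_j'$ projects isomorphically onto the image of $W_j$, and we transport $h_j|_{W_j'}$ to that image. The images of $v_2,\dots,v_N$ are independent modulo the image of $W_0$. The induction hypothesis now gives $s$. ∎

**Theorem 4.4.** *Let $d$ be given by (4.2), and let $L_1,\dots,L_N$ be admissible, with $N\le d$. For every $n\ge5p$ there is a system of order $n$, with the data $(\Lambda,\Gamma_1)$ and simple retained eigenvalues outside $\Sigma$, for which all of $L_1,\dots,L_N$ break down.*

*Proof.* Write $W_j=W_{L_j}$. Choose $I_0\subseteq\{1,\dots,N\}$ to maximize $|I|-\dim\sum_{j\in I}W_j$, taking $I_0=\emptyset$ if the maximum is zero. Put $W_0=\sum_{j\in I_0}W_j$.

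If $I_0\ne\emptyset$, then $\dim W_0<|I_0|\le d$. By (4.4) and Theorem 2.2, each $L_j$ with $j\in I_0$ then breaks down for every $S$ whose form agrees with that of $S_\mu$ on $W_0$.

For $I$ disjoint from $I_0$, maximality gives
$$\dim\Big(W_0+\sum_{j\in I}W_j\Big)\ge\dim W_0+|I|.$$
Rado's theorem [15] states that a finite family of subspaces has linearly independent representatives if every $k$ of them span at least $k$ dimensions. Applied in $\mathbb K^p/W_0$, it gives vectors $v_j\in W_j$, $j\notin I_0$, that are independent modulo $W_0$.

Lemma 4.3 now extends $S_\mu|_{W_0}$ to a Hermitian $S$ for which the remaining $L_j$ break down too. Lemma 4.1 realizes this $S$. ∎

**Corollary 4.5.** *In the setting of Theorem 3.3, suppose that $g$ is the geometric multiplicity of some $\mu\in\sigma(\tilde\Lambda_1)\setminus\sigma(\Lambda)$. Suppose also that $\mathbb K=\mathbb C$, or $\mu$ is real, or $g=1$. Consider the systems of a fixed order $n\ge5p$ with the given data.*

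*(1) The least $r$ such that each of them has an update of rank at most $r$ is $2g$.*

*(2) The shortest list of admissible matrices that contains a successful one for each of them has length $2g+1$.*

*Proof.* Here $d=2g$. Combine Theorems 3.3, 4.2 and 4.4. ∎

**Corollary 4.6.** *Let $\mathbb K=\mathbb C$ and $\sigma(\Lambda)\cap\sigma(\tilde\Lambda_1)=\emptyset$, and suppose that an admissible matrix exists. The PMUP is solvable for all systems with the data $(\Lambda,\Gamma_1)$ if and only if $\tilde\Lambda_1$ has no unimodular eigenvalue.*

*Proof.* Combine Theorems 3.4 and 4.2. ∎

**Remark 4.7.** Theorem 4.4 concerns parameters chosen without knowledge of $S$, as in the algorithms of [1]. It does not restrict a method that inspects $S$ first. The obstruction is also felt near the exceptional systems. If $L$ breaks down for $S_0$ but not for $S$, then the matrix $Z$ in (2.9) satisfies $\|Z\|\ge1/\|S-S_0\|$.

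**Remark 4.8.** The assumption on $\Lambda$ in Theorem 3.3 is needed. Take $\Omega$ as in (3.1) and
$$\Lambda=\begin{bmatrix}\cos\Theta&-\sin\Theta\\\sin\Theta&\cos\Theta\end{bmatrix},$$
where $\Theta$ is diagonal with distinct entries in $(0,\pi)$. The eigenvalues of $\Lambda$ are simple, and $\operatorname{Re}x^\star\Omega\Lambda x<0$ for $x\ne0$. If an isometry $L$ has no unimodular eigenvalue, then $x^\star\Omega Lx=0$ on its stable subspace, so $\dim W_L\ge p/2$. By Lemmas 4.1 and 4.3, moving these eigenvalues off the circle requires, in the worst case, rank at least $p/2$ and at least $p/2+1$ trials.

## 5. A numerical example

**Example 5.1.** The following computation is exact. Consider the real $T$-palindromic system with
$$A=\frac15\begin{bmatrix}-8&1\\14&-8\end{bmatrix},\qquad Q=\frac15\begin{bmatrix}20&-9\\-9&20\end{bmatrix}.$$
It has a standard pair with $Y_1=Y_2=I_2$ and
$$\Lambda=\operatorname{diag}(\tfrac12,2),\qquad\Lambda_2=\frac15\begin{bmatrix}3&-4\\4&3\end{bmatrix},\qquad\Gamma_1=-\Gamma_2=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$
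We prescribe $\tilde\Lambda_1=\operatorname{diag}(\frac13,3)$. The matrix to be inverted in (2.6) is $(L-\Lambda_2)\Gamma_1$.

The data already have the normal form used in [1, Algorithm 1]. With identity normalizing matrices, that algorithm takes $\Phi$ to be an arbitrary rotation. Rotations commute with $\Lambda_2$, so
$$\det(L-\Lambda_2)=\det(\tilde\Lambda_1-\Lambda_2)=2-\tfrac{10}3\cdot\tfrac35=0.$$
Thus every such choice breaks down.

In Lemma 3.2 we may take $B=1$, $K=-\frac16$, $\Pi=2$ and $\gamma=\frac{16}3$. This gives
$$L_t=\begin{bmatrix}7/3&-t\\-4/(3t)&1\end{bmatrix},\qquad\det(L_t-\Lambda_2)=\frac{4(4-3t^2)}{15t}.$$
The value $t=1$ yields the solution
$$\tilde A=\begin{bmatrix}-8&-13/2\\3/2&3/4\end{bmatrix},\qquad\tilde Q=\begin{bmatrix}16&3\\3&11/2\end{bmatrix}.$$

## 6. Conclusions

In the three classes considered, any number of simple eigenvalues off the unit circle can be replaced by other such eigenvalues, with no spill-over, by an update of rank at most two. One of three fixed parameter matrices always succeeds, and neither number can be lowered. For geometric multiplicity $g$ the bounds become $2g$ and $2g+1$, and they are exact under the conditions of Corollary 4.5.

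We have not determined the exact values when the largest multiplicity occurs only among the replaced eigenvalues or, for real systems with $g>1$, only at nonreal eigenvalues. The real $T$-anti-palindromic class is also left open. There the forms $h_L$ are skew-symmetric, and the monotonicity argument does not apply.
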